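# SIGN-ONLY PIVOT RULES IN QUADRATIC PROGRAMMING: A QUASI-POLYNOMIAL PIVOT COUNT FOR THE LEAST-DISTANCE AND SIMPLEX ALGORITHMS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Call a pivot rule *sign-only* if all it sees, at the solutions visited so far, is which variables were basic and which were eligible to enter. A deterministic sign-only rule is constructed under which Wolfe's algorithm finds the point of least norm in the convex hull of any $m$ points in $m^{O(\log m)}$ major cycles. The same bound holds for the simplex method, with the lexicographic ratio test, on every linear program in $m$ nonnegative variables. It also holds for the primal active-set method on convex quadratic programs with a nondegenerate feasible region. If Wolfe's algorithm may be returned to its starting point, $O(m^5\log m)$ major cycles suffice. These bounds count pivots only. The rule finds its choices by exhaustive search, and no efficient implementation is claimed.

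## 1. Introduction

Cottle and Djang [4] showed that Wolfe's least-distance algorithm [28] follows the same path as the quadratic programming methods of van de Panne and Whinston, Dantzig, and von Hohenbalken. Apart from the starting point and the treatment of ties, what remains free in these methods is the choice of the entering variable. In the geometric form of Wolfe's algorithm, any point on the near side of a certain hyperplane may enter. The present paper asks how short a path can be guaranteed when the choice is based only on combinatorial information of this kind.

**The problem**

We consider the convex quadratic program

$$\text{minimize } f(x)=c^Tx+\tfrac12\|Px\|^2\quad\text{subject to } Ax=b,\ x\ge 0. \tag{1}$$

Here $P$ is a real $n\times m$ matrix, $A$ is a real $r\times m$ matrix, and $m\ge2$. Since only $P^TP$ matters, we may take $n\le m$. The feasible region is assumed nonempty and nondegenerate in the following sense.

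**(N)** For every feasible $x$, the columns of $A$ in the support of $x$ have rank $r$.

The *least-distance problem* (LDP) for the columns $P_1,\dots,P_m$ of $P$ is the case $c=0$, $A=(1,\dots,1)$, $b=1$. It always satisfies (N). Linear programming is the case $n=0$. Throughout,

$$E=\{1,\dots,m\},\qquad k=\min\{m,\ n+r+1\}.$$

The main result, Theorem 4.3, gives a deterministic sign-only rule that solves every program (1) satisfying (N) in

$$O\big(k^{(\log_2k+11)/2}\;m\log m\big)$$

major cycles, each of which lowers the objective. For the LDP with restarts, the count is $O(k^4m\log m)$.

**Earlier work**

Many familiar rules are sign-only: the least-index rule, the rules of Zadeh and Cunningham (with ties broken by index), and the random-edge and random-facet rules. Exponential or subexponential lower bounds are known for rules of these types [2,6,10], and lower bounds for whole classes of rules are studied in [7]. For Wolfe's algorithm, De Loera, Haddock and Rademacher [5] gave the first exponential example. Disser and Mosis [8] recently transferred many simplex lower bounds to it, including one for Wolfe's own rule.

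To my knowledge, the best previous upper bounds for sign-only rules are the randomized ones of Kalai [16], Matoušek, Sharir and Welzl [21], and Hansen and Zwick [13]. Gärtner [11] obtained a corresponding bound for the LDP. For $m$ polynomial in $k$, these bounds have the form $\exp(k^{1/2+o(1)})$.

Paths of quasi-polynomial length in polyhedra are known to *exist*, by the theorem of Kalai and Kleitman [17], its monotone version [16], and its refinements [19,25]. Those proofs choose the path with knowledge of the whole polyhedron. We show that a quasi-polynomial count is attained by a rule that never sees a numerical coefficient and never looks beyond the path it has walked.

The randomized rules just cited are cheap to evaluate, and the rule given here is not. No new running-time bound for linear programming follows. Whether a polynomial count is possible without restarts is not settled here.

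**Outline of the paper**

Section 2 describes the major cycle and defines sign-only rules.

Section 3 shows that the programs (1) exhibit only $2^{O(mk^2\log m)}$ different combinatorial behaviors. It then proves that the Kalai–Kleitman argument works in a tree of observations that need not come from any one program. It is enough that every $k+1$ branches do.

Section 4 constructs the rule by applying this fact to the observations on which most of the remaining programs agree.

Appendix I removes assumption (N) for linear programs. Appendix II applies the same method to principal pivoting without feasibility, and obtains a polynomial count for nondegenerate P-matrix complementarity problems.

## 2. Brief Summary of the Algorithms

**a. The major cycle.** Call $R\subseteq E$ *regular* if $A_R$ has rank $r$ and no nonzero $h$ supported in $R$ satisfies $Ah=0$ and $Ph=0$. Equivalently, the system

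$$\begin{pmatrix}P_R^TP_R&-A_R^T\\ A_R&0\end{pmatrix}\begin{pmatrix}x_R\\ \pi\end{pmatrix}=\begin{pmatrix}-c_R\\ b\end{pmatrix}\tag{2}$$

is nonsingular. Its solution $x_R$, extended by zeros, is the unique minimizer $x(R)$ of $f$ among solutions of $Ax=b$ supported in $R$. A regular set has at most $n+r$ elements.

A *state* is a regular set $S$ with $x_i(S)>0$ for all $i\in S$. Its reduced cost vector $g=c+P^TPx(S)-A^T\pi$ vanishes on $S$. The *eligible* indices form the set

$$V(S)=\{j: g_j<0\}.$$

Given $S$ and $j\in V(S)$, a major cycle proceeds as follows.

> **Step 0.** Put $R=S\cup\{j\}$ and $w=x(S)$.
>
> **Step 1.** If $R$ is regular, go to Step 2. Otherwise take $h$ supported in $R$ with $Ah=0$, $Ph=0$, $h_j=1$. If $h\ge0$, stop: the program is unbounded. If not, let $i$ be the least index minimizing $w_i/(-h_i)$ over $h_i<0$. Replace $w$ by $w-(w_i/h_i)h$ and delete $i$ from $R$.
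>
> **Step 2.** Put $y=x(R)$. If $y_i>0$ for all $i\in R$, the cycle ends in the state $R$.
>
> **Step 3.** For each $i\in R$ with $y_i\le0$, put $\theta_i=w_i/(w_i-y_i)$, taking $\theta_i=0$ if $w_i=0$. Let $i$ be the least index minimizing $\theta_i$. Replace $w$ by $(1-\theta_i)w+\theta_iy$, delete $i$ from $R$, and go to Step 2.

The resulting state is denoted $\sigma(S,j)$. If Step 1 detects unboundedness, we put $\sigma(S,j)=S\cup\{j\}$ and admit this set as a *ray state*, with no eligible indices.

A major cycle inserts one index. Hence a run contains at most $k$ more deletions than major cycles, and it suffices to count major cycles.

**b. Two special cases.** For the LDP, the states are Wolfe's corrals. With $X=Px(S)$ we have $g_j=P_j^TX-X^TX$, so $V(S)$ lists the points on the near side of the hyperplane through $X$ normal to $X$. Such a point lies outside the affine hull of the corral. Thus $S\cup\{j\}$ is always regular, which corresponds to the absence of exchange pivots in [4, Theorem 3.6]. Steps 2 and 3 are Wolfe's minor cycle.

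For a linear program satisfying (N), the states other than ray states are the feasible bases. Step 1 is the simplex pivot, after which Step 2 ends the cycle.

In general the cycle is that of the primal active-set method. Its agreement with the other classical methods is discussed in [3,4]. The proofs below use only the description just given.

**c. Records and rules.** A *sign system* on $E$ consists of a collection of subsets called states, a set $V(S)\subseteq E$ for each state $S$, and a state $\sigma(S,j)$ for each $j\in V(S)$. A *record* of length $t$ is a sequence

$$(S_0,V_0),\ j_1,\ (S_1,V_1),\ \dots,\ j_t,\ (S_t,V_t).$$

A sign system *produces* this record if every $S_i$ is one of its states, $V_i=V(S_i)$, $j_{i+1}\in V_i$ and $S_{i+1}=\sigma(S_i,j_{i+1})$. The record is *finished* if $V_t=\emptyset$.

**Definition.** A deterministic *sign-only rule* assigns an index in $V_t$ to each unfinished record. It may depend on the dimensions $m,n,r$, but has no access to $P,A,b,c$. A rule *with restarts* may also return the algorithm to its initial state, retaining the records seen so far.

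**Example.** Take the points $(0,2)$, $(3,0)$, $(-2,1)$ of Wolfe's example in [4]. A rule that starts at the first point and inserts the other two in order sees only

$$(\{1\},\{2,3\}),\ 2,\ (\{1,2\},\{3\}),\ 3,\ (\{2,3\},\emptyset).$$

## 3. Analysis of the sign systems

### a. Descent

Call a sign system a *descent system* if there is a real function $\varphi$ on its states such that, for all states $S,T$ and all $j\in V(S)$:

- **(D1)** $|S|\le k$ and $V(S)\cap S=\emptyset$.
- **(D2)** $\sigma(S,j)\subseteq S\cup\{j\}$ and $\varphi(\sigma(S,j))<\varphi(S)$.
- **(D3)** If $T\cap V(S)=\emptyset$, then $\varphi(T)\ge\varphi(S)$.

**Proposition 3.1.** Under (N), the major cycle is well defined and its sign system is a descent system. A finished record ends in an optimal solution or in a proof of unboundedness.

*Proof:* Put $\varphi(S)=f(x(S))$. Give all ray states one common value below the values of the other states. Property (D1) and the inclusion in (D2) are immediate.

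Suppose first that $S\cup\{j\}$ is not regular. Since $S$ is regular, the vectors supported in $S\cup\{j\}$ with $Ah=0$ and $Ph=0$ form a line on which $h_j$ is not identically zero. So the vector $h$ of Step 1 exists and is unique. Moreover $f(w+th)=f(w)+tg_j$. Either the program is unbounded, or a positive step is taken and $f$ decreases. Deleting an index with $h_i\ne0$ removes the null direction.

Suppose next that $S\cup\{j\}$ is regular, and let $y=x(S\cup\{j\})$. Since $A_S$ has rank $r$, some $d$ supported in $S\cup\{j\}$ has $Ad=0$ and $d_j=1$. The derivative of $f$ at $w$ along $d$ is $g_j<0$, so $f(y)<f(w)$. Convexity gives

$$0>f(y)-f(w)\ge g_jy_j,$$

and hence $y_j>0$. If Step 3 is executed, its first step is therefore positive, and $f$ decreases.

In both cases $w$ stays feasible and supported in $R$. By (N), $A_R$ keeps rank $r$, so $R$ is regular at each execution of Step 2. No later move increases $f$, and each execution of Step 3 deletes an index. The cycle therefore ends, and (D2) holds.

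Finally, let $S$ be a state other than a ray state. If $x$ is feasible and vanishes on $V(S)$, then

$$f(x)\ge f(x(S))+g^Tx\ge f(x(S)).$$

This proves (D3) when $T$ is not a ray state, and shows that every ray state meets $V(S)$. It also proves optimality when $V(S)=\emptyset$. When $S$ is a ray state, (D3) holds because $\varphi(S)$ is least. ∎

### b. The number of sign systems

We use the following form of Warren's theorem [26]; see [20, Theorem 6.2.1].

**Lemma 3.2.** Let $s\ge\nu\ge2$. A list of $s$ real polynomials of degree at most $\delta$ in $\nu$ variables takes at most $(50\delta s/\nu)^\nu$ sign patterns in $\{-,0,+\}^s$.

This way of counting configurations goes back to Goodman and Pollack [12]. It is applied to complementarity problems in [9].

**Proposition 3.3.** Let $\mathcal C$ be the set of sign systems of the programs (1) that have given dimensions and satisfy (N). Then $\ln|\mathcal C|=O(mk^2\log m)$.

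*Proof:* Since $n,r\le k$, the data consist of $\nu\le4mk$ real numbers. Every set $R$ that occurs has at most $k$ elements, so the determinant of (2) is a polynomial of degree at most $4k$ in the data.

By Cramer's rule, $x(R)$ and $g$ are vectors of polynomials of degree $O(k)$ divided by such a determinant. The same holds for $h$. Indeed $h_S$, together with a zero multiplier, solves the system (2) for $S$ with right-hand side $(-P_S^TP_j,-A_j)$.

Describe a partly executed major cycle by its *history*. This consists of $S$, $j$, whether Step 1 made a deletion, the ordered list of deleted indices, and which of the steps had length zero. There are $m^{O(k)}$ histories.

For a fixed history, the current $w$ is given by a fixed formula $u/\alpha$, where $u$ is a vector of polynomials and $\alpha$ is a polynomial. To see this, write $h$ or $y$ as $v/\beta$. A nonzero step in Step 1 or Step 3 replaces $u/\alpha$ by

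$$\frac{v_iu-u_iv}{v_i\alpha}\qquad\text{or}\qquad\frac{u_iv-v_iu}{u_i\beta-v_i\alpha},\tag{3}$$

respectively. The denominators are nonzero for data that follow the history. Each deletion adds $O(k)$ to the degree, so all degrees are $O(k^2)$.

The next decision of the cycle is determined by the signs of the determinant of (2), of $\alpha$ and $\beta$, of the coordinates of $u$ and $v$, and of the polynomials $u_lv_i-u_iv_l$. The last of these decide the ratio tests.

Collect these polynomials over all histories. Add the numerators and denominators of $x(S)$ and $g$ for all $|S|\le k$. The result is a list of $m^{O(k)}$ polynomials of degree $O(k^2)$. Two programs that give this list the same signs have the same states and eligible sets and, by induction along each cycle, the same successors. Lemma 3.2, with the list padded if necessary, completes the proof. ∎

### c. Short paths in coherent trees

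Let $\mathcal C$ be a family of sign systems, and let $\gamma\ge2$ be an integer.

**Definition.** A *$\gamma$-coherent tree of depth $H$* is a nonempty set of records of length at most $H$ with these properties:

1. All its records begin with the same pair $(S_0,V_0)$, called the root. Every initial part of one of its records also belongs to it.
2. If a record in the tree has length less than $H$ and $j$ is eligible at its end, the tree contains an extension of that record by $j$.
3. Any $\gamma$ or fewer of its records are produced by a single member of $\mathcal C$.

We call the records *nodes*, and write $S(u),V(u)$ for the last pair of a node $u$. No member of $\mathcal C$ need produce the entire tree. In particular, no single objective function is given on its nodes.

For the rest of this section, $\mathcal C$ consists of descent systems, and a $(k+1)$-coherent tree of depth $H$ is fixed.

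Let $S(u)\subseteq U\subseteq E$. A *$U$-descendant* of $u$ is a node obtained from $u$ by zero or more insertions of indices from $U$. It is *proper* if at least one insertion is made. By (D2), its state is contained in $U$. A node $w$ is *$U$-finished* if $V(w)\cap U=\emptyset$.

The first lemma replaces the step of the Kalai–Kleitman argument that selects the facet with the best optimal value.

**Lemma 3.4.** Let $F\subseteq U$ with $1\le|F|\le k+1$. Suppose that for each $i\in F$ there is a node $w_i$ with $S(w_i)\subseteq U$ and $V(w_i)\cap U=\{i\}$. Then:

(1) $|F|\le k$.

(2) For some $i\in F$, every proper $U$-descendant $z$ of $w_i$ satisfies $F\subseteq S(z)$.

*Proof:* (1) Take a descent system producing all the $w_i$. Choose $i$ to minimize $\varphi(S(w_i))$, and put $T=\sigma(S(w_i),i)$. By (D2), $T\subseteq U$ and $\varphi(T)<\varphi(S(w_l))$ for every $l\in F$. By (D3), $T$ meets $V(w_l)$, so $l\in T$. Thus $|F|\le|T|\le k$.

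(2) Suppose that each $w_i$ has a proper $U$-descendant $z_i$ whose state omits some $l(i)\in F$. Take a descent system producing all the $z_i$. It also produces their initial parts $w_i$. The state $S(z_i)$ lies in $U\setminus\{l(i)\}$, so it is disjoint from $V(w_{l(i)})$. Hence

$$\varphi(S(w_{l(i)}))\le\varphi(S(z_i))<\varphi(S(w_i))\qquad\text{for every }i\in F.$$

This is impossible for an $i$ minimizing $\varphi(S(w_i))$. ∎

Define $K(0)=0$ and, for $p\ge1$,

$$K(p)=K(p-1)+K(\lfloor p/2\rfloor)+K(\lceil p/2\rceil-1)+1.\tag{4}$$

This function is increasing, and $K(1)=1$. Summing (4) gives $K(p)\le p\,(2K(\lfloor p/2\rfloor)+1)$, and therefore $K(p)+1\le2p\,(K(\lfloor p/2\rfloor)+1)$. Iterating, we obtain

$$K(p)+1\le\prod_{i=0}^{\lfloor\log_2p\rfloor}\frac{2p}{2^i}\le2\,p^{(\log_2p+3)/2}.\tag{5}$$

Let $D(u,U,t)$ be the set of $U$-descendants of $u$ reached by at most $t$ insertions. Let

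$$Z(u,U,t)=\bigcup_{w\in D(u,U,t)}\big(U\setminus S(w)\big)$$

be the set of indices of $U$ that are absent from at least one of them.

**Lemma 3.5.** Let $0\le p\le k$, and let $u$ be a node of length at most $H-K(p)$ with $S(u)\subseteq U$. If $|Z(u,U,K(p))|\le p$, then $D(u,U,K(p))$ contains a $U$-finished node.

*Proof:* We use induction on $p$. If $p=0$, then $S(u)=U$, and $u$ is $U$-finished by (D1).

Let $p\ge1$, and put $q=\lfloor p/2\rfloor$ and $Z=Z(u,U,K(p))$. Suppose that $D(u,U,K(p))$ contains no $U$-finished node. By (4), all nodes considered below belong to this set.

The induction hypothesis for $q$ shows that $Z(u,U,K(q))$ has more than $q$ elements. Choose a subset $F$ of size $q+1$, and note that $F\subseteq Z$. For each $i\in F$, choose $u_i\in D(u,U,K(q))$ with $i\notin S(u_i)$. Then

$$Z(u_i,\,U\setminus\{i\},\,K(p-1))\subseteq Z\setminus\{i\}.$$

The induction hypothesis for $p-1$ supplies a $(U\setminus\{i\})$-finished node $w_i\in D(u_i,U\setminus\{i\},K(p-1))$. It is not $U$-finished, so $V(w_i)\cap U=\{i\}$.

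Choose $i$ as in Lemma 3.4(2). The node $w_i$ has length less than $H$, so it has an extension $z$ by $i$. Every $U$-descendant of $z$ contains $F$ in its state. Consequently

$$Z(z,\,U,\,K(p-q-1))\subseteq Z\setminus F,$$

and the right side has at most $p-q-1$ elements. The induction hypothesis gives a $U$-finished node within $K(p-q-1)$ insertions of $z$. Its distance from $u$ is at most

$$K(q)+K(p-1)+1+K(p-q-1)=K(p),$$

a contradiction. ∎

The two lemmas yield the bound on which the rule rests.

**Theorem 3.6.** Let $0\le s\le k$. For a family of descent systems, every $(k+1)$-coherent tree of depth $k(K(s)+1)$ whose root state has at most $s$ elements contains a finished record.

*Proof:* Let $S_0$ be the root state and put $\lambda=K(s)+1$. We show, by induction on $e=|U\setminus S_0|$, that for every $U\supseteq S_0$ the root has a $U$-finished $U$-descendant of length at most $\lambda\min\{e,k\}$. The theorem is the case $U=E$.

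For $e=0$ the root itself will do. Otherwise choose $F\subseteq U\setminus S_0$ with $|F|=\min\{e,k+1\}$. For each $i\in F$, the induction hypothesis gives a $(U\setminus\{i\})$-finished $(U\setminus\{i\})$-descendant $w_i$ of length at most $\lambda(|F|-1)$. If one of these is $U$-finished, we are done.

If not, Lemma 3.4 applies. Part (1) gives $|F|\le k$, so $e\le k$ and $F=U\setminus S_0$. Choose $i$ by part (2), and let $z$ extend $w_i$ by $i$. Then $Z(z,U,K(s))\subseteq S_0$. Lemma 3.5, with $p=s$, gives a $U$-finished node of length at most

$$\lambda(e-1)+1+K(s)=\lambda e.\qquad∎$$

*Remarks.*

1. The recursion (4) comes from Kalai and Kleitman [17] and the monotone version in [16]. The observation that an index stays in the basis once the best solution without it has been surpassed also underlies [11,16,21]. The additional point here is that objective values need only be compared along $k+1$ branches at a time.

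2. The existence of a short path in each individual program would not suffice for the construction below. Following the path of one conjectured program might eliminate only that program, out of exponentially many.

## 4. Construction of the rule

Let $\mathcal C$ be a finite family of sign systems containing the unknown one, and let $\gamma\ge2$. The rule works in *rounds*.

At the start of a round, call a member of $\mathcal C$ a *candidate* if it produces everything observed so far. Let $\mathcal V$ be the family of candidates. It contains the true system. A record beginning at the current state is *popular* if more than $(1-1/\gamma)|\mathcal V|$ candidates produce it. Each popular record excludes fewer than $|\mathcal V|/\gamma$ candidates, so

$$\text{any $\gamma$ popular records are produced by a common candidate.}\tag{6}$$

A *plan* is a sequence of indices. To execute it, insert the indices in order, stopping when the sequence is exhausted or its next index is not eligible. The resulting record is the *outcome*. The point of stopping can be read from the record, so every system that produces an outcome of a plan has that same outcome under the plan.

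A plan is *good* if none of its outcomes on the candidates is both popular and unfinished.

**Lemma 4.1.** Suppose that every $\gamma$-coherent tree of depth $H$ rooted at the current state contains a finished record. Then there is a good plan of length at most $H$.

*Proof:* Suppose that every plan of length at most $H$ has a popular unfinished outcome. Let $\mathcal T$ be the set of popular records of length at most $H$. It contains the record of length zero and is closed under taking initial parts. By (6), it has property 3 of a coherent tree.

Let $u\in\mathcal T$, and regard its inserted indices as a plan. This plan has a popular unfinished outcome $u'$. Some candidate produces both $u$ and $u'$, so $u=u'$. Thus no record of $\mathcal T$ is finished.

Now let $u$ have length less than $H$, and let $j\in V(u)$. Append $j$ to the plan. The new plan has a popular outcome $u''$. Some candidate produces both $u$ and $u''$, so $u''$ extends $u$ by $j$.

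Hence $\mathcal T$ is a $\gamma$-coherent tree of depth $H$ with no finished record, contrary to the hypothesis. ∎

The rule can now be stated.

> **Rule.** In each round, execute the lexicographically first good plan of length at most $H$. If the outcome is unfinished, discard the candidates that do not produce it and begin another round.
>
> **Variant with restarts.** Do the same, but return to the initial state before each round.

**Proposition 4.2.** If the hypothesis of Lemma 4.1 holds at the start of every round, either version finishes within $1+\gamma\ln|\mathcal C|$ rounds, and hence within $H(1+\gamma\ln|\mathcal C|)$ insertions.

*Proof:* An unfinished outcome of a good plan is not popular. After $t$ unfinished rounds, the number of candidates is therefore at most $(1-1/\gamma)^t|\mathcal C|\le e^{-t/\gamma}|\mathcal C|$. The true system is never discarded, so $t\le\gamma\ln|\mathcal C|$. ∎

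We apply this to the programs (1).

**Theorem 4.3.**

(1) There is a deterministic sign-only rule under which the algorithm of Section 2, started from any state of any program (1) satisfying (N), finds an optimal solution or an unbounded ray within

$$O\big(k^{(\log_2k+11)/2}\,m\log m\big)$$

major cycles. In particular, this holds for Wolfe's algorithm on every set of $m$ points in $\mathbb R^n$, with $k=\min\{m,n+2\}$.

(2) Between major cycles, this rule needs to retain only $O(mk^2\log m)$ bits.

(3) There is a deterministic sign-only rule with restarts under which Wolfe's algorithm, started at any one of the given points, solves every LDP within $O(k^4m\log m)$ major cycles in all.

*Proof:* Take the family $\mathcal C$ of Proposition 3.3, which depends only on $m,n,r$, and put $\gamma=k+1$. By Proposition 3.1, its members are descent systems. The bound of Proposition 4.2 on the number of rounds is $O(mk^3\log m)$.

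(1) Every state has at most $k$ elements. By Theorem 3.6, the hypothesis of Lemma 4.1 always holds with $H=k(K(k)+1)$. By (5), $H\le2k^{(\log_2k+5)/2}$. Multiplying by the number of rounds gives the bound.

(2) Store the initial state, the number of major cycles performed, and the position in a fixed list of $\mathcal C$ of one system that produces the record so far. The rule is deterministic, so running it on that system recovers the record. After the next major cycle, recover the record, append the new observation, and store a system that produces the longer record. The storage is dominated by the bound on $\log_2|\mathcal C|$.

(3) Every round starts at a state with one element. Theorem 3.6 therefore applies with $s=1$ and $H=2k$. ∎

The list $\mathcal C$ can be computed by a decision procedure for the theory of real closed fields, and good plans can be found by enumeration. So the rules are computable, though at enormous cost. The next result shows why it would be difficult to prove that such a cost is necessary.

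**Corollary 4.3.1.** Suppose that $\mathsf P=\mathsf{NP}$. Consider the programs (1) satisfying (N) whose data are integers of absolute value at most $2^L$, with $L\ge1$ known to the rule. Then some deterministic sign-only rule solves all of them, from any state, in total time $\operatorname{poly}(m,L)\,k^{O(\log k)}$, including the time spent choosing pivots.

*Proof:* Let $\mathcal C$ have one member for each such program, with repetitions allowed. Then $\ln|\mathcal C|=O(mkL)$. Take $\gamma$ and $H$ as in the proof of Theorem 4.3(1).

Condition (N) belongs to $\mathsf{coNP}$. By (2) and (3), a major cycle can be simulated in polynomial time. Candidacy can therefore be tested in time polynomial in $m$, $L$ and the length of the record.

For a plan and a candidate $I$, let $a(I)$ be the number of candidates whose outcome differs from that of $I$. The plan is good exactly when $a(I)\ge|\mathcal V|/\gamma$ for every $I$ with an unfinished outcome.

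Stockmeyer [23] proved that the number of witnesses of a polynomial-time predicate can be approximated within a factor of two in deterministic polynomial time, given an oracle from the polynomial hierarchy. If $\mathsf P=\mathsf{NP}$, no oracle is needed. Let $\tilde a(I)$ and $\tilde v$ be such approximations to $a(I)$ and $|\mathcal V|$.

Accept a plan if $\tilde a(I)\ge\tilde v/(4\gamma)$ for every candidate $I$ with an unfinished outcome. Every good plan is accepted. Every accepted plan has $a(I)\ge|\mathcal V|/(16\gamma)$ for these $I$. Finding an accepted plan is a search problem in the polynomial hierarchy, so it takes time polynomial in $m$, $L$, $H$ and the length of the record. As in Proposition 4.2, at most $1+16\gamma\ln|\mathcal C|$ rounds occur. ∎

*Remarks.*

1. Theorem 4.3 shows that the lower bounds of the form $2^{m^\varepsilon}$ known for particular sign-only rules cannot be extended to all of them, even to all deterministic rules with polynomially many bits of memory. By the corollary, extending them to all efficiently computable sign-only rules, on programs satisfying (N) with integer data of polynomial length, would prove $\mathsf P\ne\mathsf{NP}$.

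2. Coherent trees determine the best possible count up to a polynomial factor. Let $H^*$ be the least depth at which every $(k+1)$-coherent tree for the family of Proposition 3.3 contains a finished record. An adversary can answer any deterministic rule from a tree of depth $H^*-1$ with no finished record, and some program produces the resulting branch. The optimal worst-case count therefore lies between $H^*$ and $O(H^*mk^3\log m)$.

3. Eliminating hypotheses by comparison with a majority prediction is the halving method of learning theory; see Littlestone [18]. Its use when only queries are available is developed by Hegedűs [14] and by Hellerstein, Pillaipakkamnatt, Raghavan and Wilkins [15]. Lemma 4.1 adapts that idea to a setting in which an observation can be made only by walking to it, and no step can be undone.

4. Allamigeon, Benchimol, Gaubert and Joswig [1] study combinatorial rules that may consult the signs of arbitrary minors of the data. Sign-only rules are more restricted. Their application to mean payoff games requires the rule to be efficiently computable, so it does not follow from Theorem 4.3.

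## Appendix I: Degenerate linear programs

For linear programs, the usual lexicographic device removes assumption (N). Let $A$ have rank $r$, let $B$ be a feasible basis, and put

$$b(\varepsilon)=b+A_B(\varepsilon,\varepsilon^2,\dots,\varepsilon^r)^T.$$

For any basis $B'$, the matrix $A_{B'}^{-1}A_B$ is nonsingular. Each coordinate of $A_{B'}^{-1}b(\varepsilon)$ is therefore a nonzero polynomial in $\varepsilon$. For all sufficiently small $\varepsilon>0$, these coordinates have constant nonzero signs. Then $b(\varepsilon)$ is not in the span of fewer than $r$ columns of $A$, so the perturbed program satisfies (N). The basis $B$ remains feasible.

The simplex method with the lexicographic ratio test visits the same bases as the simplex method on this perturbed program. Reduced costs and ray directions do not depend on $b$. A basis that is feasible for all small $\varepsilon>0$ is also feasible for $\varepsilon=0$. Since the rule never sees the data, it need not know $\varepsilon$. We obtain the following.

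**Proposition 5.1.** With the lexicographic ratio test, the rule of Theorem 4.3(1) solves every linear program in standard form with $m$ variables and $r$ independent equations, from any feasible basis. The number of pivots obeys the bound of that theorem with $k=\min\{m,r+1\}$.

## Appendix II: Principal pivoting without feasibility

Cottle and Djang show that $1\times1$ principal pivots suffice for the LDP, and they point to Zoutendijk's principal pivoting methods for the nearest point in a cone. When feasibility is not maintained, the construction of Section 4 gives a polynomial count without restarts.

Consider the complementarity problem

$$y=q+Mw,\qquad y\ge0,\quad w\ge0,\quad y^Tw=0,$$

where $M$ is a P-matrix of order $m$, that is, all its principal minors are positive. The nearest-point problem for a cone with linearly independent generators is an example.

Each $S\subseteq E$ defines a complementary basis, in which $w_i$ is basic for $i\in S$ and $y_i$ is basic otherwise. Assume that $q$ is *nondegenerate*: no basic variable vanishes in any complementary basis. Let $V(S)$ be the set of indices of the negative basic variables. A principal pivot in row $j\in V(S)$ leads to the symmetric difference $\sigma(S,j)=S\,\triangle\,\{j\}$. This defines a sign system.

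Stickney and Watson [22] proved what is now called the unique sink property [24]:

**(U)** For all $S,U\subseteq E$, exactly one $T$ satisfies $T\triangle S\subseteq U$ and $V(T)\cap U=\emptyset$.

**Lemma 6.1.** For a family of such systems, every $(m+1)$-coherent tree of depth $m$ contains a finished record.

*Proof:* Let $S_0$ be the root state. We show by induction on $|U|$ that a $U$-finished node can be reached by at most $|U|$ pivots with indices in $U$. This is trivial for $U=\emptyset$.

For each $i\in U$, let $w_i$ be the node supplied for $U\setminus\{i\}$. We may assume that $i\in V(w_i)$ for every $i$, since otherwise we are done.

Starting from the root, pivot on eligible indices of $U$ not yet used, for as long as this is possible. We reach a node $u$ with $S(u)=S_0\triangle F$, where $F\subseteq U$ and $V(u)\cap(U\setminus F)=\emptyset$.

Take one system producing $u$ and all the $w_i$. Let $T$ be its set given by (U) for $S_0$ and $U$. If some $i\in U$ were absent from $T\triangle S_0$, uniqueness for $S_0$ and $U\setminus\{i\}$ would give $T=S(w_i)$. This contradicts $i\in V(w_i)$. Hence $T=S_0\triangle U$.

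It follows that $T\triangle S(u)=U\setminus F$. Uniqueness for $S(u)$ and $U\setminus F$ gives $T=S(u)$, so $u$ is $U$-finished. ∎

By Cramer's rule, the sign system is determined by the signs of at most $(m+1)2^m$ polynomials of degree at most $m$ in the $m^2+m$ entries of $M$ and $q$. Lemma 3.2 gives $\ln|\mathcal C|=O(m^3)$, a count due to Foniok, Gärtner, Klaus and Sprecher [9]. Proposition 4.2, with $H=m$ and $\gamma=m+1$, now yields the following.

**Proposition 6.2.** There is a deterministic sign-only rule that solves every nondegenerate P-matrix complementarity problem of order $m$, from any complementary basis, in $O(m^5)$ principal pivots of order one. Each pivot is made in a row whose basic variable is negative.

*Remark.* The upper bounds of Szabó and Welzl [24] for general unique sink orientations are exponential. Weber and Widmer [27] showed, for a particular class of orientations, that realizability by a P-matrix reduces the number of queries needed. Proposition 6.2 gives a polynomial number of queries for all P-matrix orientations. As in Theorem 4.3, the work of selecting the pivots is not counted.

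## REFERENCES

[1] X. Allamigeon, P. Benchimol, S. Gaubert and M. Joswig, "Combinatorial simplex algorithms can solve mean payoff games," *SIAM J. Optimization* 24 (2014), 2096–2117.

[2] D. Avis and O. Friedmann, "An exponential lower bound for Cunningham's rule," *Mathematical Programming* 161 (2017), 271–305.

[3] M.J. Best, "Equivalence of some quadratic programming algorithms," *Mathematical Programming* 30 (1984), 71–87.

[4] R.W. Cottle and A. Djang, "Algorithmic equivalence in quadratic programming I: A least-distance programming problem," Technical Report 76-26, Department of Operations Research, Stanford University (1976).

[5] J.A. De Loera, J. Haddock and L. Rademacher, "The minimum Euclidean-norm point in a convex polytope: Wolfe's combinatorial algorithm is exponential," *SIAM J. Computing* 49 (2020), 138–169.

[6] Y. Disser, O. Friedmann and A.V. Hopp, "An exponential lower bound for Zadeh's pivot rule," *Mathematical Programming* 199 (2023), 865–936.

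[7] Y. Disser, G. Loho, M. Maat and N. Mosis, "Lower bounds for ranking-based pivot rules," preprint (2025).

[8] Y. Disser and N. Mosis, "Wolfe's minimum-norm-point method generalizes the simplex method," arXiv:2611.12680 (2026).

[9] J. Foniok, B. Gärtner, L. Klaus and M. Sprecher, "Counting unique-sink orientations," *Discrete Applied Mathematics* 163 (2014), 155–164.

[10] O. Friedmann, T.D. Hansen and U. Zwick, "Subexponential lower bounds for randomized pivoting rules for the simplex algorithm," *Proc. 43rd ACM STOC* (2011), 283–292.

[11] B. Gärtner, "A subexponential algorithm for abstract optimization problems," *SIAM J. Computing* 24 (1995), 1018–1035.

[12] J.E. Goodman and R. Pollack, "Upper bounds for configurations and polytopes in $\mathbb R^d$," *Discrete and Computational Geometry* 1 (1986), 219–227.

[13] T.D. Hansen and U. Zwick, "An improved version of the Random-Facet pivoting rule for the simplex algorithm," *Proc. 47th ACM STOC* (2015), 209–218.

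[14] T. Hegedűs, "Generalized teaching dimensions and the query complexity of learning," *Proc. 8th COLT* (1995), 108–117.

[15] L. Hellerstein, K. Pillaipakkamnatt, V. Raghavan and D. Wilkins, "How many queries are needed to learn?" *J. ACM* 43 (1996), 840–862.

[16] G. Kalai, "A subexponential randomized simplex algorithm," *Proc. 24th ACM STOC* (1992), 475–482; and "Linear programming, the simplex algorithm and simple polytopes," *Mathematical Programming* 79 (1997), 217–233.

[17] G. Kalai and D.J. Kleitman, "A quasi-polynomial bound for the diameter of graphs of polyhedra," *Bull. Amer. Math. Soc.* 26 (1992), 315–316.

[18] N. Littlestone, "Learning quickly when irrelevant attributes abound: A new linear-threshold algorithm," *Machine Learning* 2 (1988), 285–318.

[19] T. Liu, D. Ge and Y. Ye, "A curved-path refinement of the Kalai–Kleitman diameter bound," arXiv:2609.33434 (2026).

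[20] J. Matoušek, *Lectures on Discrete Geometry*, Springer, New York (2002).

[21] J. Matoušek, M. Sharir and E. Welzl, "A subexponential bound for linear programming," *Algorithmica* 16 (1996), 498–516.

[22] A. Stickney and L. Watson, "Digraph models of Bard-type algorithms for the linear complementarity problem," *Mathematics of Operations Research* 3 (1978), 322–333.

[23] L. Stockmeyer, "On approximation algorithms for #P," *SIAM J. Computing* 14 (1985), 849–861.

[24] T. Szabó and E. Welzl, "Unique sink orientations of cubes," *Proc. 42nd IEEE FOCS* (2001), 547–555.

[25] M.J. Todd, "An improved Kalai–Kleitman bound for the diameter of a polyhedron," *SIAM J. Discrete Mathematics* 28 (2014), 1944–1947.

[26] H.E. Warren, "Lower bounds for approximation by nonlinear manifolds," *Trans. Amer. Math. Soc.* 133 (1968), 167–178.

[27] S. Weber and J. Widmer, "Realizability makes a difference: A complexity gap for sink-finding in USOs," *Proc. WADS* (2023).

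[28] P. Wolfe, "Finding the nearest point in a polytope," *Mathematical Programming* 11 (1976), 128–149.
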